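# Sharp Rates for Federated Averaging Hamiltonian Monte Carlo without Convexity or Hessian Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the convergence theory of the Federated Averaging Hamiltonian Monte Carlo (FA-HMC) algorithm of Liang et al. (2024). With $N$ nodes, $T$ local iterations per round and independent momenta, their main theorem needs $\widetilde O(TNd/\epsilon^2)$ communication rounds to reach Wasserstein error $\epsilon$ in dimension $d$. It assumes strong convexity and Hessian smoothness at every node. We prove that the same algorithm needs only $\widetilde O(N\sqrt d/\epsilon)$ rounds, assuming Lipschitz gradients and a log-Sobolev inequality for the global posterior. The bound covers every momentum correlation and stochastic gradients, and for sub-Gaussian gradient noise all its terms scale as $\sqrt d/\epsilon$. A matching lower bound shows that the factor $N$ is necessary. For strongly log-concave posteriors we also give a variant that needs $\widetilde O((d/\epsilon^2)^{1/7})$ rounds, where the best previous exponent for federated HMC was $1/3$.

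*Keywords:* Hamiltonian Monte Carlo, federated averaging, log-Sobolev inequality, stochastic gradients, communication complexity

## 1 Introduction

In Bayesian federated learning, a posterior depends on data held by separate nodes, and messages between the nodes and the server are expensive. Federated averaging (McMahan et al., 2017) saves messages by letting each node take many steps between synchronizations. FA-HMC (Liang et al., 2024) applies this idea to stochastic gradient HMC. It contains federated averaging Langevin dynamics (FA-LD; Deng et al., 2021) as a special case.

To make local data harder to recover, the nodes may draw part of their momentum privately. In the existing analyses, any fixed amount of private randomness raises the cost from $\sqrt d/\epsilon$ to $d/\epsilon^2$ rounds. These analyses also need every local loss to be strongly convex. The faster method of Liang et al. (2026) is analyzed only with shared momentum, exact gradients and strong convexity. Section A discusses related work and the origins of our tools.

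We make three contributions.

(1) We improve Theorem 4.1 of Liang et al. (2024) for the unmodified algorithm. The cost of private momentum drops from $T(1-\rho)Nd/\epsilon^2$ to $(1-\rho)N\sqrt d/\epsilon$ rounds, where $\rho$ is the shared fraction of the momentum. Convexity and Hessian smoothness are both removed. Sub-Gaussian gradient noise also costs $\sqrt d/\epsilon$ in place of $d/\epsilon^2$.

(2) We prove a lower bound for small constant step sizes. It matches the upper bound jointly in dimension, accuracy, number of nodes, momentum correlation and heterogeneity.

(3) We show that averaging inside a Hamiltonian trajectory, with a randomized correction, improves the rate $(d/\epsilon^2)^{1/3}$ of Liang et al. (2026) to $(d/\epsilon^2)^{1/7}$. This holds with stochastic gradients, a case their analysis leaves open.

**Roadmap:** Sections 2 and 3 give the setting, the algorithm and the assumptions. Section 4 states the results and Section 5 concludes. All proofs are in the supplementary material.

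## 2 Preliminary

### 2.1 Problem Setup

Node $c\in\{1,\dots,N\}$ has a loss $f^{(c)}:\mathbb R^d\to\mathbb R$ and a weight $w_c>0$, with $\sum_cw_c=1$. The target is $\pi\propto e^{-f}$, where $f=\sum_cw_cf^{(c)}$.

We write $|\cdot|$ for the Euclidean norm, so $|w|^2=\sum_cw_c^2$, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The 2-Wasserstein distance is $\mathcal W_2$. The symbols $C$ and $c_0$ denote large and small positive universal constants, which may change between occurrences.

### 2.2 Hamilton's Equations and HMC

The flow $\dot\theta=p$, $\dot p=-\nabla f(\theta)$ preserves $\pi\otimes N(0,I_d)$. An HMC iteration draws a Gaussian momentum and approximates this flow by $K$ leapfrog steps of size $\eta$:
$$
\theta_{k+1}=\theta_k+\eta p_k-\tfrac{\eta^2}{2}\nabla\widetilde f(\theta_k),\qquad
p_{k+1}=p_k-\tfrac\eta2\nabla\widetilde f(\theta_k)-\tfrac\eta2\nabla\widetilde f(\theta_{k+1}).
$$
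Here $\nabla\widetilde f$ is a stochastic gradient. Each step makes one oracle call at $\theta_k$ and one at $\theta_{k+1}$.

## 3 FA-HMC Algorithm and Assumptions

**Algorithm 1 (FA-HMC; Liang et al., 2024).** Round $r$ maps $X_r$ to $X_{r+1}$ as follows.

1. Every node starts at $X_r$.
2. Node $c$ performs $T$ HMC iterations for $f^{(c)}$. Iteration $t$ uses the momentum $p_t^{(c)}=\sqrt\rho\,\xi_t+\sqrt{(1-\rho)/w_c}\;\xi_t^{(c)}$, where $\rho\in[0,1]$ and all $\xi_t,\xi^{(c)}_t$ are independent $N(0,I_d)$.
3. $X_{r+1}$ is the $w$-weighted average of the final positions.

Let $\pi_r$ be the law of $X_r$. We assume $W_0:=\mathcal W_2(\pi_0,\pi)<\infty$.

### 3.1 Assumptions

**Assumption 3.1 ($L$-Smoothness).** Each $\nabla f^{(c)}$ is $L$-Lipschitz.

**Assumption 3.2 ($\alpha$-Log-Sobolev Inequality).** For some $\alpha\in(0,L]$ and all $\mu$ with smooth density relative to $\pi$, $\mathrm{KL}(\mu|\pi)\le\frac1{2\alpha}\int|\nabla\log\frac{d\mu}{d\pi}|^2d\mu$. We set $\kappa=L/\alpha$.

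**Assumption 3.3 ($\sigma_g$-Bounded Variance).** A call by node $c$ at any point $x$ uses a fresh independent seed and returns $\nabla f^{(c)}(x)+e$, with $\mathbb Ee=0$ and $\mathbb E|e|^2\le\sigma_g^2Ld$.

Assumption 3.2 holds when $f$ is $\alpha$-strongly convex, and it survives bounded perturbations of $f$ with a smaller constant. It therefore allows multimodal targets. It places no condition on individual nodes.

The next assumption is optional. It strengthens Assumption 3.3 and covers injected Gaussian noise.

**Assumption 3.4 (Sub-Gaussian Noise).** In addition, $\mathbb E\exp\langle v,e\rangle\le\exp(\sigma_g^2L|v|^2/2)$ for all $v\in\mathbb R^d$.

## 4 Theoretical Results

The results depend on four dimensionless quantities:
$$
h=\frac{LT(K\eta)^2}{2},\qquad \nu=\rho+(1-\rho)N,\qquad
\zeta^2=\frac1{Ld}\sum_cw_c\,\mathbb E_\pi|\nabla f^{(c)}-\nabla f|^2,\qquad \sigma^2=\frac{\sigma_g^2}{KT}.
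$$
They measure the length of a round, the local momentum variance, the heterogeneity and the gradient noise per round. Set $q=1$ if Assumption 3.4 holds, and $q=2$ otherwise.

### 4.1 Main Results

**Theorem 4.1.** *Assume 3.1–3.3. Let $0<\epsilon\le\sqrt{d/L}$ and $A=\kappa\sqrt{d/L}/\epsilon$. For any $K,T\ge1$ and $\rho\in[0,1]$, choose $\eta$ so that*
$$
h^{-1}=C\big[A(\nu+\zeta+\sigma)+A^q|w|^2\sigma^2\big].
$$
*Then $\mathcal W_2(\pi_r,\pi)\le\epsilon$ for every $r\ge 4\kappa h^{-1}\log(C\sqrt\kappa\,W_0/\epsilon)$.*

The hypotheses of Liang et al. (2024) imply Assumptions 3.1–3.3 and $\zeta=O(1)$. The table compares round counts for equal weights and fixed $L,\kappa,\zeta$, omitting logarithms.

| Result | Conditions besides 3.1 and 3.3 | Rounds |
|---|---|---|
| Liang et al. (2024), Theorem 4.1 | each $f^{(c)}$ strongly convex and Hessian smooth | $\frac{\sqrt d}{\epsilon}+\big(T(1-\rho)N+\frac{\sigma^2}N\big)\frac d{\epsilon^2}$ |
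| Theorem 4.1, $q=2$ | 3.2 | $(\nu+\sigma)\frac{\sqrt d}\epsilon+\frac{\sigma^2}N\frac d{\epsilon^2}$ |
| Theorem 4.1, $q=1$ | 3.2 and 3.4 | $\big(\nu+\sigma+\frac{\sigma^2}N\big)\frac{\sqrt d}\epsilon$ |
| Theorem 4.2 (lower bound) | all of the above | $\big(\nu+\frac{\sigma^2}N\big)\frac{\sqrt d}\epsilon$ |

The term linear in $\sigma$ comes from each node being displaced by its own gradient noise. The other terms absorb it when $\sigma\le1$. They also absorb it when $\rho\le1/2$, because $2\sigma\le N+|w|^2\sigma^2$.

The round count in Theorem 4.1 is nonincreasing in $T$. So once $\eta$ is tuned, the worst-case rate does not have the U-shape in $T$ that the earlier bound suggests.

**Theorem 4.2 (Lower bound).** *Let $N$ be even, $w_c=1/N$, and $d$ a multiple of $3$. Let $KT\ge2$, $\rho\in[0,1]$, $\sigma_g\ge0$ and $\zeta_0\ge1$. There is a problem satisfying Assumptions 3.1–3.4, with $\frac12I\preceq\nabla^2f^{(c)}\preceq\frac32I$, $\zeta\le\zeta_0$ and $W_0\le\sqrt d$, that has the following property. If $h\le c_0$, $\epsilon\le c_0\sqrt d$ and $\mathcal W_2(\pi_r,\pi)\le\epsilon$, then*
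$$
r\ge c_0\Big(\nu+\zeta_0+\frac{\sigma^2}{N}\Big)\frac{\sqrt d}{\epsilon}\log\frac{\sqrt d}\epsilon .
$$

The example also satisfies the Hessian condition of Liang et al. (2024). For fixed $\kappa$ and sub-Gaussian noise, Theorems 4.1 and 4.2 agree up to a constant, logarithm included, whenever $\sigma\le1$ or $\rho\le1/2$. The excluded case $K=T=1$ is centralized Langevin Monte Carlo.

### 4.2 Convergence Behaviour of FA-HMC

Theorem 4.1 follows from a bound that holds at every round.

**Theorem 4.3 (Convergence).** *Assume 3.1–3.3 and $h\le c_0/(\kappa+\nu\sqrt\kappa)$. For all $r\ge0$,*
$$
\mathcal W_2(\pi_r,\pi)\le C\sqrt\kappa\,e^{-rh/(4\kappa)}W_0+C\kappa\sqrt{d/L}\;\mathcal E,
$$
*where*
$$
\mathcal E=\underbrace{h\nu}_{\text{momentum}}+\underbrace{h\zeta}_{\text{heterogeneity}}+\underbrace{h\sigma+\delta^{1/q}}_{\text{gradient noise}},\qquad \delta=h|w|^2\sigma^2 .
$$

Within a round, the local positions spread over a distance of order $\sqrt{\nu hd}$ (taking $L=1$). Bounding the gradient error by this spread gives a bias of order $\sqrt h$, which leads to the earlier rate $d/\epsilon^2$.

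The systematic part of the error is the difference between $\nabla f^{(c)}$ and a Gaussian smoothing of it. Without Hessian smoothness, this difference can be of order $\sqrt h$ pointwise. We show that it cancels down to order $h$ when summed along a Langevin path. The estimate is proved for exponential moments, so it extends to paths started away from equilibrium. Hypercontractivity then replaces the contraction that convexity would provide.

### 4.3 Averaging Inside the Trajectory

To pass the barrier of Theorem 4.2, we keep the momentum across synchronizations. Fix integers $M,K\ge1$ and choose $\eta$ so that $\ell:=K\eta=1/(2M\sqrt L)$. Let $\varpi_0=\varpi_K=1/(2K)$ and $\varpi_k=1/K$ for $0<k<K$. A bar denotes a $w$-weighted average over nodes.

**Algorithm 2.** Each trajectory starts from the current position $x$ and a fresh $p\sim N(0,I_d)$, and repeats the following phase $M$ times.

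1. The server sends $(x,p)$. Node $c$ returns the mean $g^{(c)}$ of $K$ oracle calls at $x$.
2. The server sends $\bar g$ and an independent index $J\sim\varpi$. Node $c$ takes $K$ leapfrog steps from $(x,p)$, adding $\bar g-g^{(c)}$ to every stochastic gradient. It returns $x_K^{(c)}$, $p_K^{(c)}$ and $x_J^{(c)}$.
3. The server sends $\bar x_J$. Node $c$ returns an estimate $\Delta^{(c)}$ of $\nabla f^{(c)}(\bar x_J)-\nabla f^{(c)}(x_J^{(c)})$, averaging $K$ new calls at each point. The server sets $(x,p)\leftarrow(\bar x_K,\ \bar p_K-\ell\bar\Delta)$.

A phase uses three communication rounds, with $O(d)$ numbers per message.

**Theorem 4.4.** *Assume 3.1 and 3.3, and let $f$ be $\alpha$-strongly convex. Let $\Lambda\in[0,2]$ be such that each $\nabla f^{(c)}-\nabla f$ is $\Lambda L$-Lipschitz; $\Lambda=2$ always works. With $\epsilon$ and $A$ as in Theorem 4.1, take*
$$
M=\lceil1+C(\Lambda A)^{2/7}\rceil,\qquad KM\ge C\big[A+A^2\sigma_g^2(|w|^2+M^{-4})\big].
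$$
*After $\lceil64\kappa\log(2+2W_0/\epsilon)\rceil$ trajectories, the law of $x$ is within $\epsilon$ of $\pi$ in $\mathcal W_2$.*

For fixed $L$ and $\kappa$, this is $\widetilde O(1+(\Lambda^2d/\epsilon^2)^{1/7})$ rounds at any noise level. With exact gradients, $\widetilde O(\sqrt d/\epsilon)$ calls per node suffice.

## 5 Conclusions and Future Work

For FA-HMC, private momentum costs a factor $\rho+(1-\rho)N$ in communication and leaves the rate $\sqrt d/\epsilon$ unchanged. Neither convexity nor a smooth Hessian is needed.

We have not optimized the dependence on $\kappa$, and the lower bound does not cover varying step sizes. Theorem 4.4 improves on previous samplers with local updates, but it is not an optimality result over all protocols (see Section A). It would be useful to extend it to private momenta and to non-convex losses.

# Supplementary Material

## A Related Work

**Federated sampling.** Deng et al. (2021) introduced FA-LD. Plassier et al. (2023) refined its analysis, added control variates and proved a lower bound for the effect of heterogeneity. In their bounds, as in Liang et al. (2024), private noise contributes a term of first order in the step size to $\mathcal W_2^2$. In Theorem 4.3 it is of second order.

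Liang et al. (2024) prove a lower bound for shared momentum using heterogeneous Gaussians. The second block of our example follows these earlier constructions. Sun et al. (2022) work under a log-Sobolev inequality, using compression in place of local steps.

The shift $\bar g-g^{(c)}$ in Algorithm 2 is the control variate of Karimireddy et al. (2020), brought to HMC by Liang et al. (2024, 2026). Evaluating the force at a random time follows Shen and Lee (2019) and Bou-Rabee and Marsden (2025).

**Centralized sampling.** A centralized sampler can be run with one communication round per gradient query. Chen et al. (2026) need $\widetilde O((d/\epsilon^2)^{1/6})$ exact gradients in $\mathcal W_2$ for fixed $\kappa$. In total variation, OpenAI (2026) and Guo et al. (2026) need only $d^{o(1)}$ exact queries, which is asymptotically fewer rounds than Theorem 4.4. Parallel samplers (Anari et al., 2024) use polylogarithmically many rounds, with many vectors per round. None of these results describes the bias of local updates.

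**Techniques.** Pedrotti and Whalley (2026) proved a first-order Wasserstein bias without Hessian smoothness for centralized Langevin Monte Carlo under strong convexity. Our Lemma B.2 uses martingale approximation (Kipnis and Varadhan, 1986) and an operator bound for exponential moments (as in Lezaud, 1998).

The idea of absorbing gradient noise into Gaussian noise by a convolution inequality, used in Lemma B.3, is taken from Paulin and Whalley (2026). Lemma B.5 combines hypercontractivity with coupling by change of measure (Arnaudon et al., 2006; see also Altschuler and Chewi, 2024). Yang and Wang (2026) also pass from finite-time to uniform errors under a log-Sobolev inequality.

## B Preliminary Settings

Rescaling $\theta$ and $\eta$ by $\sqrt L$, we take $L=1$ except in Section E. In Sections B–D we assume $h\le1/24$.

### B.1 The Continuous Process

Let $dY_s=-\nabla f(Y_s)ds+\sqrt2\,dB_s$, with semigroup $P_s$. Each $P_s$ is a self-adjoint contraction on $L^2(\pi)$, and $\mathrm{KL}(\mathrm{Law}(Y_s)|\pi)$ is nonincreasing in $s$. Let $Q_sg(x)=\mathbb Eg(x+\sqrt2B_s)$.

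We use four standard facts (see Bakry et al., 2014).

- **(F1)** $\mathrm{KL}(\mathbb P|\mathbb Q)=\sup_\psi\{\mathbb E_{\mathbb P}\psi-\log\mathbb E_{\mathbb Q}e^\psi\}$, over bounded measurable $\psi$.
- **(F2)** $\mathcal W_2^2(\mu,\pi)\le2\kappa\,\mathrm{KL}(\mu|\pi)$ (Otto and Villani, 2000). For $N(0,I_d)$ this holds with $\kappa=1$.
- **(F3)** $\|P_t\psi\|_{L^s(\pi)}\le\|\psi\|_{L^2(\pi)}$ for $s=1+e^{2t/\kappa}$ (Gross, 1975).
- **(F4)** $P_te^\phi\le\exp(P_t\phi+3t\,\mathrm{Lip}(\phi)^2)$ for $t\le1/2$. This is Gaussian concentration, since $Y_t$ is $\sqrt{2t}\,e^t$-Lipschitz in $B$ for the Cameron–Martin norm.

### B.2 Notation for FA-HMC

Let $\tau=(K\eta)^2/2$, so that $h=T\tau$. Let $\tilde g_l$ be the mean of the one or two calls made at the $l$-th leapfrog position. Its error, given the past, satisfies the same bounds as a single call. Unrolling the leapfrog steps gives
$$
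\theta_k=\theta_0+k\eta p_0-\eta^2\sum_{l<k}b_{kl}\tilde g_l,\qquad p_K=p_0-K\eta\sum_{l=0}^K\varpi_l\tilde g_l,\tag{1}
$$
where $b_{k0}=k/2$ and $b_{kl}=k-l$ for $l\ge1$. Thus $\sum_{l<k}b_{kl}=k^2/2$. The weights $a_k=2b_{Kk}/K^2$, for $0\le k<K$, sum to one and satisfy $1/K\le\sum_ka_k^2\le2/K$.

Index the positions within a round by $j=(t,k)$, with $0\le t<T$ and $0\le k<K$, in lexicographic order. Put
$$
\beta_j=a_k/T,\qquad t_j=\tau(t+k^2/K^2)\le h.
$$
Then $\sum_j\beta_j=1$ and $\sum_j\beta_j^2\le2/(KT)$. By (1), the positions in round $i$ are
$$
\theta^{(c)}_{i,j}=X_i+\sqrt{2\tau}\Big(\sum_{t'<t}p^{(c)}_{iT+t'}+\frac kKp^{(c)}_{iT+t}\Big)-\sum_{l<j}\gamma_{jl}\big(\nabla f^{(c)}(\theta^{(c)}_{i,l})+e^{(c)}_{i,l}\big),\tag{2}
$$
with deterministic coefficients satisfying $0\le\gamma_{jl}\le h\beta_l$ and $\sum_l\gamma_{jl}=t_j$.

Let $p_t=\sum_cw_cp_t^{(c)}$ and $n_{iT+t}=\sqrt{\tau/2}\sum_{c,k}w_ca_ke^{(c)}_{i,(t,k)}$, with $n_{-1}=0$. Then
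$$
X_r=X_0-h\sum_{i<r}\sum_{c,j}w_c\beta_j\nabla f^{(c)}(\theta^{(c)}_{i,j})+\sqrt{2\tau}\sum_{t<rT}(p_t-n_t).\tag{3}
$$

We have $p_t\sim N(0,I_d)$ and $p^{(c)}_t\sim N(0,\nu_cI_d)$, where $\nu_c=\rho+(1-\rho)/w_c$ and $\sum_cw_c\nu_c=\nu\ge1$. Since $\mathrm{Cov}(p_t^{(c)},p_t)=I_d$, the residuals $\tilde p_t^{(c)}=p_t^{(c)}-p_t$ are jointly independent of $p_t$.

For a family of random vectors indexed by nodes, write $\|V\|_w^2=\sum_cw_c\|V^{(c)}\|^2$.

### B.3 Preliminary Lemmas

In this subsection $\mathcal H=\mathrm{KL}(\mathrm{Law}(Y_0)|\pi)<\infty$ and $D=\sqrt{d+\mathcal H}$. The pair $(X_0,Y_0)$ is coupled arbitrarily, and $u=X_0-Y_0$. The proofs are in Section D.

**Lemma B.1 (Change of measure).** *If a random vector $S\in\mathbb R^d$ satisfies $\mathbb E_{\mathbb Q}e^{\langle v,S\rangle}\le e^{V|v|^2/2}$ for all $v$, then $\mathbb E_{\mathbb P}|S|^2\le4V(d+\mathrm{KL}(\mathbb P|\mathbb Q))$. Moreover, for all $s\ge0$,*
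$$
\|\nabla f(Y_s)\|\le2D,\qquad \|\nabla f^{(\cdot)}(Y_s)\|_w\le(2+\zeta)\sqrt d+\sqrt{2\kappa\mathcal H}.
$$

**Lemma B.2 (Cancellation).** *Let $g:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz, $s\ge0$ and $rh\le1$. Then*
$$
\Big\|h\sum_{i<r}(Q_sg-g)(Y_{ih})\Big\|\le7(s+h)D .
$$

**Lemma B.3 (Noise absorption).** *FA-HMC can be coupled with a Brownian motion $B$ and a filtration $(\mathcal G_t)_{t\ge-1}$, with $\mathcal G_{-1}$ generated by $(X_0,Y_0)$, so that the following holds. Put $z_t=(B_{(t+1)\tau}-B_{t\tau})/\sqrt\tau$ and $m_t=p_t-n_{t-1}-z_t$.*

*(a) The increments of $B$ on $[t\tau,(t+1)\tau]$ and the family $(\tilde p^{(c)}_t)_c$ are $\mathcal G_t$-measurable. These two objects and $\mathcal G_{t-1}$ are mutually independent.*

*(b) The vectors $n_{t-1}$ and $m_t$ are $\mathcal G_t$-measurable and centered given $\mathcal G_{t-1}$. Both have norm $\|\cdot\|$ at most $\sqrt{\delta d}$, and $\|m_t\|\le\delta^{1/q}\sqrt{2d}$.*

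**Lemma B.4 (Finite-time error).** *Let $Y$ be driven by this $B$, and let $H\le1/4$. For all $r$ with $rh\le H$,*
$$
\|X_r-Y_{rh}-u\|\le4H\|u\|+C\mathcal R,\qquad \mathcal R:=\mathcal E\sqrt d+h(\nu+\sqrt\kappa)\sqrt{\mathcal H}.
$$

**Lemma B.5 (Shifted diffusion).** *Let $0<H\le1$, $\widehat Y_0=Y_0$ and $d\widehat Y_s=(u/H-\nabla f(\widehat Y_s))ds+\sqrt2\,dB_s$. Then*
$$
|\widehat Y_H-Y_H-u|\le2H|u|,\qquad \mathrm{KL}(\mathrm{Law}(\widehat Y_H)|\pi)\le e^{-H/\kappa}\mathcal H+\frac{\|u\|^2}{2H}.
$$

## C Proof of Theorems 4.3 and 4.1

**Proof of Theorem 4.3.** Group the rounds into windows of $r_0=\lfloor1/(24h)\rfloor$ rounds. Then $H:=r_0h\in[1/48,1/24]$.

We define reference laws $\mu_n$, starting from $\mu_0=\pi$. Given $\mu_n$, let $(X_0,Y_0)$ be an optimal coupling of $\pi_{nr_0}$ and $\mu_n$. Run the processes of Lemmas B.3–B.5 from this pair, and let $\mu_{n+1}$ be the law of $\widehat Y_H$. Write $u_n=\mathcal W_2(\pi_{nr_0},\mu_n)$ and $\mathcal H_n=\mathrm{KL}(\mu_n|\pi)$.

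Lemmas B.4 and B.5 give $u_{n+1}\le\|X_{r_0}-\widehat Y_H\|\le6Hu_n+C\mathcal R$. The step size condition says $h(\nu+\sqrt\kappa)\le c_0/\sqrt\kappa$. Hence
$$
u_{n+1}^2\le\tfrac18u_n^2+C\mathcal E^2d+\frac{Cc_0^2}{\kappa}\mathcal H_n,\qquad
\mathcal H_{n+1}\le e^{-H/\kappa}\mathcal H_n+24u_n^2 .
$$
Put $\Psi_n=\mathcal H_n+64u_n^2$. For small enough $c_0$,
$$
\Psi_{n+1}\le\Big(e^{-H/\kappa}+\frac{Cc_0^2}\kappa\Big)\mathcal H_n+32u_n^2+C\mathcal E^2d\le e^{-H/(2\kappa)}\Psi_n+C\mathcal E^2d .
$$
Since $\Psi_0=64W_0^2$, we obtain $\Psi_n\le64e^{-nH/(2\kappa)}W_0^2+C\kappa\mathcal E^2d$.

Finally, write $r=nr_0+r'$ with $0\le r'<r_0$. Lemma B.4 at round $r'$ of window $n$, together with (F2), gives
$$
\mathcal W_2(\pi_r,\pi)\le\|X_{r'}-Y_{r'h}\|+\sqrt{2\kappa\mathcal H_n}\le C\sqrt{\kappa\Psi_n}+C\mathcal E\sqrt d .
$$
The theorem follows because $nH\ge rh-1/24$. ∎

**Proof of Theorem 4.1.** We have $A\ge\kappa$ and $\nu\ge1$, so the chosen $h$ satisfies the condition of Theorem 4.3. For large $C$, it also makes $A\mathcal E$ smaller than any prescribed constant. The second term in Theorem 4.3 is then at most $\epsilon/2$. The first is at most $\epsilon/2$ for the stated $r$. ∎

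## D Proof of Lemmas B.1–B.5

### D.1 Proof of Lemma B.1

Integrating the hypothesis over $v\sim N(0,I_d/(2V))$ gives $\mathbb E_{\mathbb Q}e^{|S|^2/(4V)}\le2^{d/2}$. Apply (F1) to truncations of $|S|^2/(4V)$ to get the first claim.

Smoothness gives $e^{-f(x-v)}\ge e^{-f(x)+\langle v,\nabla f(x)\rangle-|v|^2/2}$. Integrating in $x$ yields $\mathbb E_\pi e^{\langle v,\nabla f\rangle}\le e^{|v|^2/2}$. The first claim with $V=1$ now gives $\|\nabla f(Y_s)\|\le2D$.

In particular, $\|\nabla f^{(\cdot)}(Y^\pi)\|_w\le(2+\zeta)\sqrt d$ for $Y^\pi\sim\pi$. Couple $Y^\pi$ optimally with $Y_s$, and use smoothness and (F2) for the last bound. ∎

### D.2 Proof of Lemma B.2

*Step 1: an exponential moment at equilibrium.* Let $0<a\le h$, let $\phi$ be a real Lipschitz function, and put $b=P_a\phi-\phi$ and $\lambda=3a\,\mathrm{Lip}(\phi)^2$. We claim that, for $Y_0\sim\pi$,
$$
\mathbb E_\pi\exp\sum_{i<r}b(Y_{ih})\le e^{r\lambda}.\tag{4}
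$$
By truncation and Fatou's lemma, we may assume $\phi$ is bounded.

On the grid of spacing $a$ the sum telescopes:
$$
\sum_{i<n}b(Y_{ia})=\phi(Y_{na})-\phi(Y_0)-\sum_{i<n}\big[\phi(Y_{(i+1)a})-P_a\phi(Y_{ia})\big].
$$
Applying (F4) to $-\phi$ at each step gives $\mathbb E_\pi\exp\sum_{i<n}b(Y_{ia})\le e^{2\sup|\phi|+n\lambda}$.

This expectation equals $\langle1,\mathcal T^n1\rangle_\pi$, where $\mathcal T=P_{a/2}\,e^b\,P_{a/2}$ and $e^b$ acts by multiplication. The operator $\mathcal T$ is bounded, self-adjoint, positive semidefinite and positivity preserving. For bounded $\psi$ of unit $L^2(\pi)$ norm, Jensen's inequality for the spectral measure gives
$$
\langle\psi,\mathcal T\psi\rangle_\pi^n\le\langle\psi,\mathcal T^n\psi\rangle_\pi\le(\sup|\psi|)^2\,e^{2\sup|\phi|+n\lambda}.
$$
Take $n$-th roots and let $n\to\infty$. Bounded functions are dense in $L^2(\pi)$, so $\|\mathcal T\|_{\rm op}\le e^\lambda$.

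The operator $\mathcal T'=P_{h/2}\,e^b\,P_{h/2}=P_{(h-a)/2}\,\mathcal T\,P_{(h-a)/2}$ therefore also has norm at most $e^\lambda$. The left side of (4) is $\langle1,(\mathcal T')^r1\rangle_\pi$, which proves the claim.

*Step 2: reduction to (4).* We may assume $s>0$. Let $n=\lceil s/h\rceil$, $a=s/n\le h$ and $G=h\sum_{l<n}Q_{la}g$. Then $G$ is $(s+h)$-Lipschitz, and
$$
h(Q_sg-g)=Q_aG-G=(P_aG-G)+(Q_aG-P_aG).
$$

Let $S=\sum_{i<r}(P_aG-G)(Y_{ih})$. Taking $\phi=\langle v,G\rangle$ in (4) and using $ra\le1$ gives $\mathbb E_\pi e^{\langle v,S\rangle}\le e^{3(s+h)^2|v|^2}$. The path law of $Y$ has relative entropy $\mathcal H$ with respect to the stationary path law. Lemma B.1 then gives $\|S\|\le5(s+h)D$.

For the other part, driving the diffusion and $x+\sqrt2B$ by the same noise shows
$$
|Q_aG-P_aG|\le(s+h)\int_0^aP_t|\nabla f|\,dt.
$$
At $Y_{ih}$ this has norm at most $2h(s+h)D$, by Lemma B.1. Summing over $i<r$ adds at most $2(s+h)D$. ∎

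### D.3 Proof of Lemma B.3

The gradient noise of an iteration may depend on that iteration's momentum. We therefore absorb it into the momentum of the next iteration.

The construction is inductive. The field $\mathcal G_t$ is generated by $\mathcal G_{t-1}$, the oracle seeds of iteration $t-1$, the momenta of iteration $t$, and the increments of $B$ on $[t\tau,(t+1)\tau]$.

Given $\mathcal G_{t-1}$, the vector $n_{t-1}$ is a sum of martingale differences with coefficients $\sqrt{\tau/2}\,w_ca_k$. Since $\frac\tau2|w|^2\cdot\frac2K\sigma_g^2=\delta$, it is centered with second moment at most $\delta d$. Under Assumption 3.4, it also satisfies
$$
\mathbb E[e^{\langle v,n_{t-1}\rangle}\mid\mathcal G_{t-1}]\le e^{\delta|v|^2/2}.
$$
The momentum $p_t$ is independent of $(\mathcal G_{t-1},n_{t-1})$.

If $q=2$ or $\delta>1/2$, take $z_t=p_t$. Then $m_t=-n_{t-1}$, and (b) holds.

Otherwise, condition on $\mathcal G_{t-1}$ and let $\mu$ be the law of $p_t-n_{t-1}$. Let $n,n'$ be independent copies of $n_{t-1}$, and let $Z\sim N(0,I_d)$ be independent of them. Then
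$$
1+\chi^2(\mu|N(0,I_d))=\mathbb Ee^{\langle n,n'\rangle}\le\mathbb Ee^{\delta|n|^2/2}=\mathbb Ee^{\sqrt\delta\langle Z,n\rangle}\le\mathbb Ee^{\delta^2|Z|^2/2}=(1-\delta^2)^{-d/2}.
$$
By (F2) and $\mathrm{KL}\le\log(1+\chi^2)$, we get $\mathcal W_2^2(\mu,N(0,I_d))\le2\delta^2d\le\delta d$.

Draw $z_t$ from an optimal coupling, given $\mathcal G_{t-1}$ and $p_t-n_{t-1}$. The coupling can be chosen measurably (Villani, 2009, Corollary 5.22). Given $\mathcal G_{t-1}$, the vector $z_t$ is standard Gaussian, so $m_t$ is centered and (b) holds.

In both cases, fill in $B$ on $[t\tau,(t+1)\tau]$ with an independent Brownian bridge. This step does not use the residuals $\tilde p_t^{(c)}$, which are independent of $p_t$ and of the past. This proves (a). ∎

### D.4 Proof of Lemma B.4

Put $U_i=\|X_i-Y_{ih}\|$, and note that $h\nu D\le\mathcal R$.

*Noise.* By the definition of $m_t$,
$$
\sqrt{2\tau}\sum_{t<rT}(p_t-n_t)-\sqrt2B_{rh}=\sqrt{2\tau}\Big(\sum_{t<rT}m_t-n_{rT-1}\Big).\tag{5}
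$$
The $m_t$ are orthogonal and $\tau\delta\le h^2\sigma^2$. So (5) has norm at most $2\delta^{1/q}\sqrt d+h\sigma\sqrt{2d}\le C\mathcal R$.

*Local positions.* Let $S^{(c)}_{i,j}$ be the momentum term in (2), with each $p_t^{(c)}$ replaced by $z_t+\tilde p_t^{(c)}$. By Lemma B.3(a), it has law $N(0,2\nu_ct_jI_d)$ and is independent of $\mathcal G_{iT-1}$.

The replacement changes (2) by a weighted sum of the martingale differences $p_t-z_t=n_{t-1}+m_t$. This sum has norm at most $2\sqrt{2h\delta d}\le3h\sigma\sqrt d$. The oracle errors in (2) contribute at most $h(\sum_l\beta_l^2)^{1/2}\sigma_g\sqrt d\le2h\sigma\sqrt d$.

Let $R_i=\max_j\|\theta_{i,j}-Y_{ih}-S_{i,j}\|_w$. By (2) and smoothness,
$$
R_i\le U_i+5h\sigma\sqrt d+h\big(R_i+\sqrt{2\nu hd}+\|\nabla f^{(\cdot)}(Y_{ih})\|_w\big).
$$
With Lemma B.1, this gives $R_i\le2U_i+C\mathcal R$.

*Drift of the algorithm.* Decompose
$$
h\sum_{i<r}\Big[\sum_{c,j}w_c\beta_j\nabla f^{(c)}(\theta^{(c)}_{i,j})-\nabla f(Y_{ih})\Big]=(\mathrm I)+(\mathrm{II})+(\mathrm{III}),
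$$
where
$$
\begin{aligned}
(\mathrm I)&=h\sum_{i,c,j}w_c\beta_j\big[\nabla f^{(c)}(\theta^{(c)}_{i,j})-\nabla f^{(c)}(Y_{ih}+S^{(c)}_{i,j})\big],\\
(\mathrm{II})&=h\sum_{i,c,j}w_c\beta_j\big[\nabla f^{(c)}(Y_{ih}+S^{(c)}_{i,j})-Q_{\nu_ct_j}\nabla f^{(c)}(Y_{ih})\big],\\
(\mathrm{III})&=h\sum_{i,c,j}w_c\beta_j\big[Q_{\nu_ct_j}\nabla f^{(c)}-\nabla f^{(c)}\big](Y_{ih}).
\end{aligned}
$$

Smoothness gives $\|(\mathrm I)\|\le h\sum_{i<r}R_i$.

In (II), the contribution of round $i$ is $\mathcal G_{(i+1)T-1}$-measurable and centered given $\mathcal G_{iT-1}$. Its norm is at most $h\sum_cw_c\sqrt{2\nu_chd}\le h\sqrt{2\nu hd}$. Orthogonality and $rh\le1$ give $\|(\mathrm{II})\|\le h\sqrt{2\nu d}$.

Applying Lemma B.2 for each pair $(c,j)$ gives
$$
\|(\mathrm{III})\|\le7\sum_cw_c(\nu_c+1)hD\le14\nu hD.
$$

*Drift of the diffusion.* Decompose $\int_0^{rh}\nabla f(Y_s)ds-h\sum_{i<r}\nabla f(Y_{ih})$ in the same way. The average over $(c,j)$ becomes the uniform average over $s\in[0,h]$. The position is $Y_{ih+s}$ and the Gaussian displacement is $\sqrt2(B_{ih+s}-B_{ih})$. By Lemma B.1, the analogue of $R_i$ is at most $2hD$. The three terms therefore total at most $ChD$.

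*Conclusion.* Subtract the integral equation for $Y$ from (3). The bounds above give
$$
\|X_r-Y_{rh}-u\|\le2h\sum_{i<r}U_i+C\mathcal R .
$$
Let $V$ be the maximum of the left side over $rh\le H$. Since $U_i\le\|u\|+V$, we have $V\le2H(\|u\|+V)+C\mathcal R$. The lemma follows from $H\le1/4$. ∎

### D.5 Proof of Lemma B.5

Gronwall's inequality gives $|\widehat Y_s-Y_s|\le e^s|u|$ for $s\le H$. Integrating the difference of the drifts gives $|\widehat Y_H-Y_H-u|\le(e^H-1)|u|\le2H|u|$.

The motion $B$ is independent of $(X_0,Y_0)$. Given this pair, $\widehat Y$ is the diffusion $Y$ driven by $B_s+su/(\sqrt2H)$. By the Cameron–Martin formula and data processing, the conditional law of $\widehat Y_H$ has relative entropy at most $|u|^2/(4H)$ with respect to $P_H(Y_0,\cdot)$. For bounded $\psi$, applying (F1) to $\psi/2$ gives
$$
\mathbb E\psi(\widehat Y_H)\le2\,\mathbb E\log P_He^{\psi/2}(Y_0)+\frac{\|u\|^2}{2H}.
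$$

Let $s=1+e^{2H/\kappa}\ge2e^{H/\kappa}$. By (F1) and then (F3),
$$
s\,\mathbb E\log P_He^{\psi/2}(Y_0)\le\mathcal H+\log\mathbb E_\pi(P_He^{\psi/2})^s\le\mathcal H+\frac s2\log\mathbb E_\pi e^\psi .
$$
Hence
$$
\mathbb E\psi(\widehat Y_H)-\log\mathbb E_\pi e^\psi\le\frac2s\mathcal H+\frac{\|u\|^2}{2H}.
$$
Take the supremum over $\psi$. ∎

## E Proof of Theorem 4.2

Here $L=3/2$. We keep the notation $\tau=(K\eta)^2/2$ and $h=T\tau$, which changes $h$ only by a constant factor. The identities (1)–(3) still hold.

Each $f^{(c)}$ is a sum of one-dimensional potentials $\phi_c$. The coordinates form three blocks of size $d/3$.

| Block | $\phi_c'(x)$ | Oracle noise | Initial law |
|---|---|---|---|
| 1 | $x$ | $N(0,\sigma_g^2)$ | $N(1,1)$ |
| 2 | $(1\pm\frac12)x\pm\zeta_0$, each sign on half the nodes | none | the target |
| 3 | $x+\frac12\cos x$ | none | the target |

Coordinates are initialized independently and receive independent noise. The conditions in the theorem hold, with $\zeta^2=\frac29(\zeta_0^2+\frac14)$ and $W_0^2=d/3$.

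Both $\pi_r$ and $\pi$ are product measures. So $\mathcal W_2(\pi_r,\pi)\le\epsilon$ forces an error of at most $\varepsilon:=\epsilon\sqrt{3/d}$ in each coordinate. Below, $\pi$ and $\pi_r$ refer to one coordinate of the block under discussion.

**Block 1: running time and gradient noise.** Define $\vartheta\in(0,\pi)$ by $\eta=2\sin(\vartheta/2)$. For small $h$ we have $K\vartheta\le\pi/2$. Solving the linear leapfrog recursion shows that the average position obeys
$$
\bar\theta_{t+1}=\lambda\bar\theta_t+\frac{\eta\sin K\vartheta}{\sin\vartheta}\,p_t-\tau\sum_{k<K}a_k\frac{\sin((K-k)\vartheta)}{(K-k)\sin\vartheta}\,\bar e_{t,k},\qquad\lambda=\cos K\vartheta\ge1-\tau .
$$
The mean after $r$ rounds is $\lambda^{rT}\ge e^{-2rh}$. It must be at most $\varepsilon$, so for small $c_0$,
$$
rh\ge\tfrac12\log(1/\varepsilon)\ge4.\tag{6}
$$

Since $\sin\vartheta\le\eta$, the squared coefficient of $p_t$ is at least $1-\lambda^2$. The ratios of sines in the last sum are at least $1/2$. The $\bar e_{t,k}$ are independent, each with variance at least $\sigma_g^2/(2N)$. The variance $v_t$ of $\bar\theta_t$ therefore satisfies
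$$
v_{t+1}-1\ge\lambda^2(v_t-1)+\tau\delta/8,\qquad v_0=1.
$$
With $\lambda^2\ge1-2\tau$ and (6), this gives $v_{rT}-1\ge\delta/32$. But $\sqrt{v_{rT}}-1\le\varepsilon$, so
$$
h\sigma^2/N=\delta\le C\varepsilon.\tag{7}
$$

**A reduction for Blocks 2 and 3.** Suppose $y_j=s_j-\sum_{l<j}\gamma_{jl}\lambda_ly_l$, where $s_j\ge0$ is nondecreasing and $\lambda_l\in[0,3/2]$. Induction on $j$ gives
$$
(1-\tfrac32h)s_j\le y_j\le s_j.\tag{8}
$$

A round maps $x$ to $x-hG(x)+\sqrt{2\tau}\sum_tp_t$, where $G(x)=\sum_{c,j}w_c\beta_j\phi_c'(\theta_j^{(c)})$. Applying (8) to $\partial_x\theta_j^{(c)}$ shows that $G'\in[1/4,3/2]$.

The chain thus contracts $\mathcal W_2$ by a factor $1-h/4$ per round and has an invariant law $\pi_*$. Let $\bar G(x)=\mathbb EG(x)$, which is $3/2$-Lipschitz. Invariance of the mean gives $\mathbb E_{\pi_*}\bar G=0$. Since the chain starts at $\pi$, (6) yields
$$
\varepsilon\ge\mathcal W_2(\pi_r,\pi)\ge(1-e^{-rh/4})\,\mathcal W_2(\pi,\pi_*)\ge\tfrac13|\mathbb E_\pi\bar G|.\tag{9}
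$$

We also need the following identity, whose lower bound uses $KT\ge2$:
$$
\bar t:=\sum_j\beta_jt_j=\tau\Big(\frac{T-1}2+\frac{1-K^{-2}}6\Big)\ge\frac h8 .
$$

**Block 2: heterogeneity.** Here $\pi=N(0,1)$ and $\bar G$ is affine, so $\mathbb E_\pi\bar G=\bar G(0)$. From the starting point $0$, equation (2) gives $\mathbb E\theta_j^\pm=\mp\zeta_0t_j+O(\zeta_0h^2)$. Hence $\bar G(0)=-\frac12\zeta_0\bar t+O(\zeta_0h^2)$. For small $h$, (9) gives
$$
h\le\zeta_0h\le C\varepsilon.\tag{10}
$$

**Block 3: private momentum.** Let $\theta_j^\circ$ solve (2) from the same point $x$ with the same momenta, but with gradient $\theta$ in place of $\theta+\frac12\cos\theta$. Then $|\theta_j-\theta_j^\circ|\le h$.

The variable $\theta_j^\circ$ is Gaussian. Apply (8) to its coefficients on $x$ and on each momentum. This shows that its mean is $x(1+O(h))$ and that its variance $v_j$ is at least $\nu t_j$. Therefore
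$$
\bar G(x)=x+\tfrac12\cos x\sum_j\beta_je^{-v_j/2}+O\big(h(1+|x|)\big).
$$

Integration by parts gives $\mathbb E_\pi[x+\frac12\cos x]=0$. Also, $\mathbb E_\pi\cos x$ is a positive universal constant, because for $Z\sim N(0,1)$,
$$
\mathbb E[\cos Z\,e^{-\frac12\sin Z}]=\mathbb E[\cos Z\cosh(\tfrac12\sin Z)]\ge e^{-1/2}-(\cosh\tfrac12-1)>0 .
$$
By concavity, $1-e^{-\nu t_j/2}\ge(t_j/h)(1-e^{-\nu h/2})$. It follows that
$$
|\mathbb E_\pi\bar G|\ge\tfrac1{16}(\mathbb E_\pi\cos x)(1-e^{-\nu h/2})-Ch.
$$
With (9) and (10), this gives $1-e^{-\nu h/2}\le C\varepsilon$. Thus $\nu h\le C\varepsilon$ for small $\varepsilon$.

Combining this with (7) and (10) gives $h(\nu+\zeta_0+\sigma^2/N)\le C\varepsilon$. Substituting into (6) proves the theorem. ∎

## F Proof of Theorem 4.4

Take $L=1$, so that $\ell=1/(2M)$. Put $\varsigma=\sigma_g\sqrt{d/K}$.

We use the contraction lemma of Chen and Vempala (2019). For an $\alpha$-strongly convex, $1$-smooth $f$, two exact trajectories with equal initial momenta satisfy
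$$
|x(t)-y(t)|^2\le(1-\alpha t^2/4)|x(0)-y(0)|^2,\qquad 0\le t\le1/2.
$$
So exact HMC with duration $1/2$ contracts $\mathcal W_2$ by a factor $1-1/(32\kappa)$.

**One phase.** Condition on the past up to the start of the phase, with state $(x,p)$, and let $V=|p|+|\nabla f(x)|$. Let $(x_k,p_k)$ be the leapfrog path from $(x,p)$ for the exact global gradient. By (1), $|x_k-x|\le2\ell V$.

Apart from oracle errors, the shifted gradient of node $c$ at step $l$ differs from $\nabla f(x_l)$ by
$$
\big[\nabla f^{(c)}(x^{(c)}_l)-\nabla f^{(c)}(x_l)\big]+\big[(\nabla f^{(c)}-\nabla f)(x_l)-(\nabla f^{(c)}-\nabla f)(x)\big].
$$
Let $R=\max_{c,k}\|x_k^{(c)}-x_k\|$. Then (1) gives $R\le\frac{\ell^2}2(R+2\Lambda\ell V+C\varsigma)$. Hence
$$
R+|w|\varsigma\le CE,\qquad E:=\Lambda\ell^3V+(\ell^2+|w|)\varsigma .
$$

On averaging over nodes, the shifts $\bar g-g^{(c)}$ cancel. The oracle errors of different nodes are orthogonal. So (1) also gives
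$$
\max_k\|\bar x_k-x_k\|\le C\ell^2(R+|w|\varsigma)\le C\ell^2E.\tag{11}
$$

Let $\Delta_*$ be the conditional mean of $\bar\Delta$ given all oracle calls in steps 1 and 2. Then
$$
\Delta_*=\sum_k\varpi_k\Big(\nabla f(\bar x_k)-\sum_cw_c\nabla f^{(c)}(x_k^{(c)})\Big).
$$
By (1), the new momentum $p'=\bar p_K-\ell\bar\Delta$ satisfies
$$
p'-p_K=-\ell\sum_k\varpi_k\big(\nabla f(\bar x_k)-\nabla f(x_k)\big)-\ell\sum_k\varpi_k\bar e_k-\ell(\bar\Delta-\Delta_*).
$$
The first term has norm at most $C\ell^3E$, by (11). The other two are centered. Their norms are at most $\ell|w|\varsigma$ and $\ell\|\bar\Delta\|\le2\ell(R+|w|\varsigma)$.

Let $\Phi$ be the exact Hamiltonian flow for time $\ell$. The field $(p,-\nabla f(x))$ is $1$-Lipschitz and has size $O(V)$ along the leapfrog path. A leapfrog step and an exact step of length $\eta$ both differ from an Euler step by $O(\eta^2V)$. Summing over $K$ steps gives $|(x_K,p_K)-\Phi(x,p)|\le C\ell\eta V$.

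In summary, the states $Z_i=(x,p)$ at successive phases obey
$$
Z_{i+1}=\Phi(Z_i)+\mathsf b_i+\mathsf m_i,\qquad\|\mathsf b_i\|\le C\ell\big(\ell\|E_i\|+\eta\|V_i\|\big),\qquad\|\mathsf m_i\|\le C\ell\|E_i\|,
$$
where the $\mathsf m_i$ are martingale differences, and $E_i,V_i$ are the values of $E,V$ at $Z_i$.

**One trajectory.** Put $D_i=\|Z_i-\Phi^i(Z_0)\|$. The map $\Phi-\mathrm{id}$ is $2\ell$-Lipschitz, and $\|V_i\|\le C(\|V_0\|+D_i)$. Sum the recursion, using orthogonality for the $\mathsf m_i$ and Cauchy–Schwarz for the other terms. For $n\le M$,
$$
D_n^2\le C\ell\sum_{i<n}\big(D_i^2+\ell\|E_i\|^2+\eta^2\|V_i\|^2\big).
$$
The discrete Gronwall inequality and $\ell\varsigma^2=\sigma_g^2d\eta$ give
$$
D_M\le C(\Lambda\ell^{7/2}+\eta)\|V_0\|+C(\ell^2+|w|)\,\sigma_g\sqrt{d\eta}.
$$

Let $W$ and $W'$ be the $\mathcal W_2$ distances from the law of $x$ to $\pi$ before and after the trajectory. By Lemma B.1 and smoothness, $\|V_0\|\le3\sqrt d+W$.

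Recall that $\eta=1/(2KM)$ and $A=\kappa\sqrt d/\epsilon\ge\kappa$. The choices of $M$ and $K$ therefore give $D_M\le W/(64\kappa)+\epsilon/(128\kappa)$. Adding the contraction of exact HMC,
$$
W'\le\Big(1-\frac1{64\kappa}\Big)W+\frac{\epsilon}{128\kappa}.
$$
After $n$ trajectories the error is at most $e^{-n/(64\kappa)}W_0+\epsilon/2$, which proves the theorem. ∎

## References

- Altschuler, J. and Chewi, S. (2024). Shifted composition III: Local error framework for KL divergence. Preprint.
- Anari, N., Chewi, S. and Vuong, T.-D. (2024). Fast parallel sampling under isoperimetry. *COLT*.
- Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bou-Rabee, N. and Marsden, M. (2025). Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. *Ann. Appl. Probab.*
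- Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026). Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.
- Chen, Z. and Vempala, S. (2019). Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. *RANDOM*.
- Deng, W., Zhang, Q., Ma, Y.-A., Song, Z. and Lin, G. (2021). On convergence of federated averaging Langevin dynamics. arXiv:2112.05120.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*
- Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
- Karimireddy, S. P. et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.
- Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*
- Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*
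- Liang, J., Zhang, Q., Deng, W., Song, Q. and Lin, G. (2024). Bayesian federated learning with Hamiltonian Monte Carlo: Algorithm and theory. arXiv:2407.06935.
- Liang, J., Wang, L., Lin, G. and Song, Q. (2026). Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744.
- McMahan, B. et al. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Paulin, D. and Whalley, P. A. (2026). Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.
- Pedrotti, F. and Whalley, P. A. (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
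- Plassier, V., Durmus, A. and Moulines, É. (2023). Federated averaging Langevin dynamics: Toward a unified theory and new algorithms. *AISTATS*.
- Shen, R. and Lee, Y. T. (2019). The randomized midpoint method for log-concave sampling. *NeurIPS*.
- Sun, L., Salim, A. and Richtárik, P. (2022). Federated learning with a sampling algorithm under isoperimetry. arXiv:2206.00920.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Yang, B. and Wang, X. (2026). Accelerating Langevin Monte Carlo via efficient stochastic Runge–Kutta methods beyond log-concavity. arXiv:2605.07939.
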